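# A DIRECT PROOF OF CORRECTED LAGRANGIAN CONDITIONS FOR A NONSMOOTH VECTOR-VALUED MINIMAX

Claude

*Autonomous unpublished manuscript*

**Abstract**

The necessary conditions of Craven and Luu for a Lipschitz vector-valued minimax are shown to be false as stated. Corrected conditions are derived from their hypotheses of stability, linear growth and scalarized minimality, without smoothing, invexity or continuity of multipliers. The outer condition holds with a projected Clarke Jacobian. For a pointed order cone, the inner condition holds if the adjoined constraints may vary with the outer variable. It holds with fixed adjoined constraints if these complete the active gradients to a basis, and both the linear growth and the active constraints persist.

*Mathematics subject classification*: primary 90C29; secondary 49K35.

*Keywords and phrases*: Vector-valued minimax, generalized Jacobian, basic cone, linear growth condition.

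## 1. Introduction

Lagrangian conditions for a scalar minimax were given in [2]. For a vector objective, Craven and Luu sought *strong* conditions, with matrix multipliers, by adjoining constraints and enlarging the order cone. They treated smooth functions in [3], and Lipschitz functions in [4]. This paper concerns the main necessary conditions, [4, Theorem 1]. The sufficient conditions of [4] are a separate result, and are not discussed.

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^r$, $h:\mathbb R^m\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^s$ be locally Lipschitz. Let $S:=\mathbb R^p_+$, and let $T\subset\mathbb R^s$ and $Q\subset\mathbb R^r$ be closed convex cones, $Q$ having interior points. The problem is

$$\mathrm{WMIN}_x\,\{\mathrm{WMAX}_y\ f(x,y):\ -h(y)\in S\}\quad\text{subject to}\quad -g(x)\in T,$$

where WMIN and WMAX are weak local extrema for the order given by $Q$. Fix a feasible point $(\bar x,\bar y)$. Let $I$ index the $k$ components of $h$ which vanish at $\bar y$, and let $h_I$ be the vector of these components.

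The notation follows [4]. A *basic cone* is one generated by a basis of $\mathbb R^r$, and is therefore pointed. The set $\mathbb L(C,K)$ consists of the linear maps taking $C$ into $K$. Also $T_b:=\{t(z-b):z\in T,\ t\ge0\}$ and $U:=\mathbb R^r\setminus(\operatorname{int}Q\cup-\operatorname{int}Q)$. Dual cones $C^*$ consist of row vectors.

Theorem 1 of [4] adjoins $p-k$ constraints, whose gradients are the rows of a fixed matrix $a$. Under six hypotheses (i)–(vi), recalled in Sections 2 and 5, it asserts that there is a basic cone $K\supset Q$ with the following property. For each feasible $x$ near $\bar x$, at an inner maximum $y=\hat y(x)$,

$$0\in\partial_y[f-\Lambda h](x,y)-Ma,\qquad \Lambda h(y)=0,\tag{1.1}$$

for some matrices $\Lambda,M$ with columns in $K$. (The subscript in (1.1) is printed as $x$ in [4]; the proof there shows that $y$ is meant.) It also asserts that

$$\operatorname{ran}(\bar\xi+\bar\pi\bar\eta)\subset U,\qquad \bar\eta\in\partial g(\bar x),\quad \bar\pi\in\mathbb L(T_{-g(\bar x)},Q),\tag{1.2}$$

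for some $\bar\eta$, $\bar\pi$ and some $\bar\xi\in\partial_xf(\bar x,\bar y)$.

*This statement is false, so it cannot be proved at its printed strength.* In Section 5, all six hypotheses hold for a problem where (1.1) fails at every feasible $y$, for every $x\ne\bar x$. Theorem 1 below gives corrected conclusions from fewer hypotheses. Its Corollary lists cases where the original conclusions survive, and Section 5 shows that the added restrictions cannot simply be omitted.

The argument in [4] mollifies the data, perturbs both optimization problems, transfers invexity to the mollified functions, applies the results of [3], and passes to a limit. Here one scalar multiplier rule is applied to the original data. For the strong conditions, the objective is first tilted so that all the relevant scalar multipliers are positive. The matrix multipliers then come from one matrix inversion.

Several ingredients are known. Basic cones and adjoined constraints are from [3]. The penalty proof of Proposition 1 follows McShane [7]. Proposition 2 combines the stability of a sharp extremum (see [8]) with an estimate of Danskin's type (see [5], [1, Section 2.8], and, for smooth data, [6, Theorem 3.1]). The rank-one multipliers in Theorem 1(a), (b) are a standard device.

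Write $\partial$ for the Clarke generalized Jacobian, and $\partial_x,\partial_y$ for the Jacobians with the other variable fixed. Write $\tilde\partial_xf,\tilde\partial_yf$ for the sets of $x$-blocks and $y$-blocks of matrices in $\partial f$. The only nonsmooth analysis required is the following, for locally Lipschitz $F$ (see [1, Sections 2.1, 2.3 and 2.6]).

- **(C1)** The sets $\partial F(u)$ are nonempty, compact and convex, and $\partial F$ is locally bounded with closed graph.
- **(C2)** For a real $C^1$ function $\Phi$, $\partial(\Phi\circ F)(u)=\Phi'(F(u))\,\partial F(u)$. For a matrix $E$, the definition gives $E\,\partial F(u)\subset\partial(EF)(u)$.
- **(C3)** For real functions, $\partial(F_1+F_2)\subset\partial F_1+\partial F_2$, and $0\in\partial F(u)$ at a local extremum. The support function of $\partial F(u)$ is $F^\circ(u;z):=\limsup_{u'\to u,\,t\downarrow0}\,[F(u'+tz)-F(u')]/t$.

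## 2. Scalarized minimax problem

Call a constraint $-G(u)\in C$, with $G:\mathbb R^l\to\mathbb R^q$ locally Lipschitz and $C$ a closed convex cone, *stable* at a feasible point $\bar u$ if

$$(\forall\eta\in\partial G(\bar u))\quad 0\in\operatorname{int}[G(\bar u)+\eta(\mathbb R^l)+C].$$

Three hypotheses will be used.

- **(H1)** The constraints $-h(y)\in S$ and $-g(x)\in T$ are stable at $\bar y$ and $\bar x$ respectively.
- **(H2)** For some $0\ne\tau\in Q^*$ and $\chi,\rho>0$,
$$\tau f(\bar x,y)\le\tau f(\bar x,\bar y)-\chi\|y-\bar y\|\quad\text{on }Y:=\{y:h(y)\le0,\ \|y-\bar y\|\le\rho\}.$$
- **(H3)** For some $c\ge0$, the point $\bar x$ locally minimizes $v(x)+c\|x-\bar x\|^2$ subject to $-g(x)\in T$, where $v(x):=\max_{y\in Y}\tau f(x,y)$.

Hypotheses (i) and (vi) of [4] consist of (H1), (H2) and a version of (H3). In that version, $v(x)$ is replaced by the value of $\tau f(x,\cdot)$ at a local maximum which tends to $\bar y$ as $x\to\bar x$. This value is at most $v(x)$, with equality at $\bar x$, so (H3) follows.

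Let $\hat y(x)$ denote any maximizer of $\tau f(x,\cdot)$ on $Y$. Since $\tau>0$ on $\operatorname{int}Q$, we have $\ker\tau\subset U$, and can fix $e\in Q$ with $\tau e=1$.

**PROPOSITION 1.** *Let $-G(u)\in C$ be stable at $\bar u$. Then $\bar u$ has a neighbourhood $V$ such that, whenever a locally Lipschitz real function $F$ has a local maximum at $u\in V$ subject to this constraint,*

$$(\exists\lambda\in C^*)\quad 0\in\partial(F-\lambda G)(u),\qquad\lambda G(u)=0.$$

PROOF. No unit vector $\lambda\in C^*$ satisfies $\lambda G(\bar u)=0$ and $0\in\lambda\,\partial G(\bar u)$, since by stability it would be nonnegative on a neighbourhood of $0$. By (C1) and compactness, the same is true at all points of some neighbourhood $V$ of $\bar u$.

The function $\omega(z):=\frac12\operatorname{dist}(z,-C)^2$ is $C^1$, with $\omega'(z)\in C^*$ and $\omega'(z)z\ge0$. Take a closed ball about $u$ on which $u$ is a constrained maximizer, and let $u_j$ maximize

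$$F(w)-\|w-u\|^2-j\,\omega(G(w))$$

over this ball. Comparison with $u$ shows that each cluster point $w$ of $(u_j)$ is feasible, with $F(w)-\|w-u\|^2\ge F(u)$. Hence $u_j\to u$. For large $j$, (C2) and (C3) give

$$\xi_j-\lambda_j\eta_j=2(u_j-u)^T,\qquad(\xi_j,\eta_j)\in\partial(F,G)(u_j),\qquad\lambda_j:=j\,\omega'(G(u_j)).$$

Since $\lambda_jG(u_j)\ge0$ and $-G(u)\in C$, every cluster point $\lambda$ of $\lambda_j$, or of $\lambda_j/\|\lambda_j\|$, lies in $C^*$ and satisfies $\lambda G(u)=0$. If $(\lambda_j)$ were unbounded, division by $\|\lambda_j\|$ would produce a unit vector excluded by the choice of $V$. So a subsequence of $(\xi_j,\eta_j,\lambda_j)$ converges, and (C1) and (C2) give the result. □

**PROPOSITION 2.** *Assume* (H2), *and let $0\le\gamma<\chi$. For $x$ near $\bar x$ and $y\in Y$,*

$$\tau f(x,y)\ge\tau f(x,\bar y)-\gamma\|y-\bar y\|\ \Longrightarrow\ \|y-\bar y\|=O(\|x-\bar x\|),\tag{2.1}$$

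*uniformly in $y$. Moreover, $v$ is locally Lipschitz, and $\partial v(\bar x)\subset\tau\,\tilde\partial_xf(\bar x,\bar y)$.*

PROOF. Let $\kappa$ be a Lipschitz constant for $\tau f$ near $\{\bar x\}\times Y$. Then

$$\chi\|y-\bar y\|\le\tau f(\bar x,\bar y)-\tau f(\bar x,y)\le\gamma\|y-\bar y\|+2\kappa\|x-\bar x\|,$$

which proves (2.1). In particular, $\hat y(x)\to\bar y$ as $x\to\bar x$. For $y=\hat y(x+tz)$,

$$v(x+tz)-v(x)\le\tau f(x+tz,y)-\tau f(x,y).$$

So $v$ is locally Lipschitz, and $v^\circ(\bar x;z)\le(\tau f)^\circ((\bar x,\bar y);(z,0))$. By (C2) and (C3), the two sides are the support functions of the compact convex sets $\partial v(\bar x)$ and $\tau\,\tilde\partial_xf(\bar x,\bar y)$. □

## 3. Constructing a basic cone

No basic cone can contain $Q$ unless $Q$ is pointed. In that case there are many choices.

**PROPOSITION 3.** *Let $Q$ be pointed, $0\ne\tau\in Q^*$ and $\theta>0$. There is a basic cone $K\supset Q$ which contains every $z$ with $\tau z\ge\theta\|z\|$, and has $r-1$ generators spanning $\ker\tau$.*

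PROOF. Since $Q$ is closed and pointed, $Q^*$ contains a basis $\tau,\sigma_2,\dots,\sigma_r$ of the row vectors. Scale it so that $\|\sigma_i\|\le\theta$. Put $\tau_1:=\tau$ and $\tau_i:=\tau+\sigma_i$ for $i\ge2$. The cone $K:=\{z:(\forall i)\ \tau_iz\ge0\}$ is generated by the basis dual to $\tau_1,\dots,\tau_r$, and has the stated properties. □

## 4. Necessary conditions for a weak minimax

**THEOREM 1.** *Assume* (H1)–(H3).

**(a)** *The outer condition* (1.2) *holds with $\bar\xi\in\tilde\partial_xf(\bar x,\bar y)$.*

**(b)** *For $x$ near $\bar x$, the point $\hat y(x)$ is a weak local maximum of the inner problem, and there are $\Lambda(x)\in\mathbb L(S,Q)$ and $A(x)$ with*

$$A(x)\in\partial_y[f-\Lambda(x)h](x,\hat y(x)),\qquad\tau A(x)=0,\qquad\Lambda(x)h(\hat y(x))=0.$$

*If $Q$ is pointed, then* (1.1) *holds at $\hat y(x)$ with $a$ replaced by a suitable $(r-1)\times m$ matrix $a(x)$. Here the basic cone $K\supset Q$ and the matrix $M$ are independent of $x$, and $\tau M=0$.*

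**(c)** *Let $Q$ be pointed and $0<\gamma<\chi$. Let $a$ be a fixed $(m-k)\times m$ matrix such that $\binom Ba$ is invertible for every $B\in\partial h_I(\bar y)$. Then there is a basic cone $K\supset Q$ such that, for each $x$ near $\bar x$, some $y(x)\in Y$, $\Lambda(x)\in\mathbb L(S,K)$ and $M(x)\in\mathbb L(\mathbb R^{m-k}_+,K)$ satisfy*

$$\begin{gathered}0\in\partial_y[f-\Lambda(x)h](x,y(x))-M(x)a,\\ \|y(x)-\bar y\|+\|\Lambda(x)h(y(x))\|=O(\|x-\bar x\|).\end{gathered}\tag{4.1}$$

*Moreover,* (1.1) *holds exactly, with $y(x)=\hat y(x)$, at each such $x$ for which*

$$h_I(\hat y(x))=0\quad\text{and}\quad\tau f(x,y)\le\tau f(x,\hat y(x))-\gamma\|y-\hat y(x)\|\ \text{ for }y\in Y\text{ near }\hat y(x).\tag{4.2}$$

PROOF. (a) Apply Proposition 1 to the problem in (H3). With (C2) and (C3), it gives $\nu\in T^*$ such that $\nu g(\bar x)=0$ and $0\in\partial v(\bar x)+\nu\,\partial g(\bar x)$. By Proposition 2, $\tau\bar\xi+\nu\bar\eta=0$ for some $\bar\xi\in\tilde\partial_xf(\bar x,\bar y)$ and $\bar\eta\in\partial g(\bar x)$. Then $\bar\pi:=e\nu$ maps $T_{-g(\bar x)}$ into $Q$, and $\operatorname{ran}(\bar\xi+\bar\pi\bar\eta)\subset\ker\tau\subset U$.

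(b) By (2.1), $\|\hat y(x)-\bar y\|<\rho$ for $x$ near $\bar x$. So $\hat y(x)$ locally maximizes $\tau f(x,\cdot)$ subject to $h\le0$, and hence is a weak local maximum. Take $\lambda$ from Proposition 1, and put $\Lambda(x):=e\lambda$. Then $\Lambda(x)h(\hat y(x))=0$, and by (C2), at $(x,\hat y(x))$,

$$0\in\partial_y[\tau f-\lambda h]=\tau\,\partial_y[f-\Lambda(x)h].$$

This gives $A(x)$. For pointed $Q$, take $K$ from Proposition 3, and let the columns of $M$ be its generators spanning $\ker\tau$. Then $A(x)=Ma(x)$ for some $a(x)$.

(c) Put $H(y):=(h_I(y),ay)\in\mathbb R^m$. By hypothesis and (C1), the matrices in $\partial H(y)$, for $y$ near $\bar y$, have uniformly bounded inverses. Let $\mathbf 1$ be the row of $m$ ones, and choose $\varepsilon>0$ so that $\varepsilon\mathbf 1H$ has Lipschitz constant at most $\gamma$ on $Y$. Consider the tilted objective

$$\tau f(x,\cdot)-\varepsilon\mathbf 1H(\cdot).$$

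If (4.2) holds, then $\hat y(x)$ is a local maximizer of this function on $Y$; put $y(x):=\hat y(x)$. Otherwise, let $y(x)$ maximize it over $Y$. In both cases (2.1) gives $\|y(x)-\bar y\|=O(\|x-\bar x\|)$.

Thus, for $x$ near $\bar x$, the bound $\rho$ and the constraints outside $I$ are inactive at $y(x)$. Proposition 1 gives $\lambda\ge0$, vanishing outside $I$, such that

$$0\in\partial_y[\tau f-\mu H](x,y(x)),\qquad\mu:=\varepsilon\mathbf 1+(\lambda_I,0).$$

By (C2), $\tau A=\mu D$ for some $(A,D)\in\partial_y(f,H)(x,y(x))$. Define $N:=AD^{-1}$. Then

$$0=A-ND\in\partial_y[f-NH](x,y(x)),\qquad\tau N=\mu\ge\varepsilon\mathbf 1.$$

The columns of $N$ have norms at most some $R>0$ independent of $x$. So they all lie in the cone $K$ given by Proposition 3 for $\theta=\varepsilon/R$.

Split $N=(\Lambda_I,M(x))$, and extend $\Lambda_I$ by zero columns to obtain $\Lambda(x)$. This gives the inclusion in (4.1). Finally, $\Lambda(x)h(y(x))=\Lambda_Ih_I(y(x))$. This is $O(\|x-\bar x\|)$ since $h_I(\bar y)=0$, and it is zero under (4.2). □

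Hypothesis (ii) of [4] requires the rows of $a$, together with any choice of generalized gradients of the active constraints at $\bar y$, to be linearly independent. When $p=m$, it implies the invertibility assumed in (c).

**COROLLARY.** *Assume hypotheses* (i) *and* (vi) *of* [4]. *Then* (1.2) *holds with $\bar\xi\in\tilde\partial_xf(\bar x,\bar y)$. If $r=1$, then* (1.1) *holds for all $x$ near $\bar x$.*

*Suppose also that $Q$ is pointed, $p=m$, and* (ii) *holds. Then, for any $r$,* (1.1) *holds at $x=\bar x$. If in addition $f_y$ exists and is continuous, then the whole conclusion of* [4, Theorem 1] *holds, with $\bar\xi\in\partial_xf(\bar x,\bar y)$.*

PROOF. The first assertion is (a). If $r=1$, then $A(x)=0$ in (b), so take $M=0$ and $K=Q$. At $x=\bar x$, (H2) gives (4.2).

If $f_y$ is continuous, then $\tau f(x,\cdot)-\tau f(\bar x,\cdot)$ has Lipschitz constant at most $\chi/2$ on $Y$, for $x$ near $\bar x$. Hence $\hat y(x)=\bar y$, and (4.2) holds with $\gamma=\chi/2$. Also $v=\tau f(\cdot,\bar y)$ near $\bar x$, so $\partial v(\bar x)=\tau\,\partial_xf(\bar x,\bar y)$ may be used in the proof of (a). □

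REMARK. Part (b) is the scalar Kuhn–Tucker condition written in matrix form, and the rows of $a(x)$ need not be independent. The strong conditions with prescribed adjoined constraints are those of part (c).

## 5. Counterexamples

The remaining hypotheses of [4, Theorem 1] are as follows. They refer to smoothed problems, obtained by convolution with even nonnegative kernels of radii $\alpha$ in $x$ and $\beta$ in $y$.

- (iii) For $x$ near $\bar x$, the vector formed from $-f(x,\cdot)$, $h_I$ and the adjoined constraints is invex around each point near $\bar y$. Componentwise convexity suffices when $Q$ is an orthant.
- (iv) The scalar (weak) Kuhn–Tucker multipliers of the smoothed inner problem are continuous at $(x,\alpha,\beta)=(\bar x,0,0)$.
- (v) The multipliers of the smoothed outer problem, whose objective includes a positive multiple of $\|x-\bar x\|^2$, are continuous at $(\alpha,\beta)=(0,0)$.

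In both examples, $n=m=p=k=s=1$, $T=\mathbb R_+$, $h(y)=y$, $g\equiv-1$ and $(\bar x,\bar y)=(0,0)$. There are then no adjoined constraints, and (H1) and (ii) hold.

**EXAMPLE 1.** Let $Q=\mathbb R^2_+$, $e=(1,1)^T$, $d=(1,-1)^T$, $\tau=(\frac12,\frac12)$, and

$$f(x,y):=\bigl(2|x|-\varphi(x,y)\bigr)e+\tfrac12yd,\qquad\varphi(x,y):=\sqrt{x^2+(y+|x|)^2}.$$

Then $\tau f(0,y)=-|y|$, $\hat y(x)=-|x|$ and $v(x)=|x|$. Also $f(x,\hat y(x))=|x|(e-\frac12d)\in Q$. So $(0,0)$ is a weak minimax, and (i) and (vi) hold. Both components of $f(x,\cdot)$ are concave, so (iii) holds.

For fixed $x'$, the convolution of $\varphi(x',\cdot)$ with an even nonnegative kernel is convex, and symmetric about $-|x'|$. Hence the smoothed $\tau f(x,\cdot)$ has an *unconstrained* maximum in $[-|x|-\alpha,0]$. Its multipliers may therefore be taken as $\tau$ and $0$ for all $(x,\alpha,\beta)$, which gives (iv). The smoothed value function tends uniformly to $v$, so the smoothed outer problem has local minima tending to $0$. Its constraint is never active, so its multiplier is $0$, which gives (v).

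Now let $x\ne0$. Then $f$ is smooth near $(x,y)$, and (1.1) reads

$$\Lambda=f_y(x,y)=-\varphi_y(x,y)\,e+\tfrac12d,\qquad\Lambda y=0.$$

Since $e$ and $d$ are independent, $\Lambda\ne0$, and so $y=0$. But then

$$\Lambda=-\tfrac1{\sqrt2}\,e+\tfrac12d\in-\operatorname{int}Q,$$

and this vector lies in no pointed cone containing $Q$. Thus (1.1) fails for every $y$ and every basic cone $K\supset Q$, and [4, Theorem 1] is false.

The example also shows that $O$ cannot be replaced by $o$ in (4.1). If $y(x)=o(|x|)$, then $\Lambda(x)$ tends to the same excluded vector.

**EXAMPLE 2.** Let $r=1$, $Q=\mathbb R_+$, and $f(x,y):=x+|x|-\bigl|y+|x|\bigr|$. Then $f(0,y)=-|y|$ and $v(x)=x+|x|\ge0$. Hypotheses (i)–(vi) are checked as in Example 1. However, $f(x,0)=x$, so $\partial_xf(0,0)=\{1\}$, while $\partial g(0)=\{0\}$ and $U=\{0\}$. Hence $\tilde\partial_x$ cannot be replaced by $\partial_x$ in Theorem 1(a).

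REMARKS. Each requirement for the exact conditions in Theorem 1(c) is needed. The following variants of Example 1 satisfy (i)–(vi), by the same checks.

1. Replace $\varphi$ by $\bigl|y+|x|\bigr|$. The linear growth in (4.2) persists, but the constraint becomes inactive. For $x\ne0$, (1.1) forces $y=0$ and $\Lambda=-e+\frac12d\in-\operatorname{int}Q$.
2. Take $f=(2|x|-\sqrt{x^2+y^2})e+xyd$. The constraint stays active, but the linear growth is lost. For $x\ne0$, (1.1) forces $y=0$ and $\Lambda=xd$. No pointed cone contains this vector for both signs of $x$.
3. Take $m=2$, $p=k=1$, $h(y)=y_1$ and $f=-(|y_1|+|y_2|)e+\frac12y_2d$. Now (4.2) always holds, but there are too few gradients to form a basis. Every matrix in $\partial_y[f-\Lambda h]$ has second column of the form $te+\frac12d\ne0$, so (1.1) fails even at $\bar x$.

The step which fails in [4] is the passage from weak to strong conditions for the smoothed problem, equation (4.4) there. In Example 1 with $\alpha<|x|$, the smoothed maximum is interior while the derivative in $y$ is nonzero, so no matrix multiplier exists.

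One could strengthen (iv) so as to assume this step. Suppose that, for a given $x$ and a sequence $(\alpha_j,\beta_j)\to0$, the smoothed problems satisfy (1.1) at points $y_j\to\hat y(x)$, with multipliers $\Lambda_j\to\Lambda$ and $M_j\to M$ having columns in one basic cone. Replacing $\Lambda_j$ by $\Lambda$ changes the $y$-derivative of the smoothed Lagrangian by $o(1)$. The result is an average of $y$-derivatives of $f-\Lambda h$ over sets shrinking to $(x,\hat y(x))$. So (C1) gives $Ma\in\tilde\partial_y[f-\Lambda h](x,\hat y(x))$, and $\Lambda h(\hat y(x))=0$ follows by continuity. With Theorem 1(a), this proves the conclusions of [4] under that stronger hypothesis, with projected Jacobians.
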